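# How many sources can a spurious minimum mix? A sharp threshold for symmetric lattice sources with Gaussian modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mutual information and negentropy criteria for blind source separation can have spurious local optima when the sources have narrow modes. We determine how narrow the modes must be for a large number $m$ of sources to be mixed. The sources are identically distributed, each being a symmetric, finitely valued lattice variable plus Gaussian noise of bounded standard deviation $\sigma$. In the binary case the threshold is $\pi^2\sigma^2m=\log(3\pi^2m^3/2)+o(1)$. Below it, every equal-weight mixture of $m$ sources is a strict local maximum of the negentropy. Above it, no local maximum involves $m$ or more sources, whatever the weights and the total number of sources. For the mutual information, Hadamard mixtures of order $m$ are local minima below the same threshold. Once it is exceeded by a suitable constant, every local minimum has an output that effectively mixes fewer than $m$ sources.**

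***Index Terms*—Blind source separation. Entropy. Mutual information. Spurious minima. Lattice distributions.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible matrix and $\mathbf S$ has $K$ independent, centered components of unit variance. An unmixing matrix $\mathbf B$ produces the outputs $\mathbf Y=\mathbf{WS}$, with $\mathbf W=\mathbf{BA}$. Let $H$ denote differential entropy. To recover all the sources at once, one minimizes the mutual information of the outputs [1], which up to a constant is
$$C(\mathbf W)=\sum_{k=1}^K H(Y_k)-\log|\det\mathbf W|.$$
To recover a single source, one maximizes the negentropy $J(\mathbf w)=\frac12\log(2\pi e)-H(\mathbf w^{\mathrm T}\mathbf S)$ over unit vectors $\mathbf w$. A local optimum is spurious if some output is still a mixture.

Pham and Vrins [2] proved that both criteria have spurious optima for two sources with Gaussian modes at $\pm1$, provided the width $\sigma$ of the modes is small. Vrins, Pham and Verleysen [3] extended the negentropy result to $K$ sources with general Gaussian modes, with $K$ fixed and $\sigma\to0$. For two summands, equal weights can also fail to maximize the entropy for other laws [4], even nearly Gaussian log-concave ones [5]. Entropic limit theorems are known for a fixed law [6] and for smoothed lattice sums [7]. These works do not determine how many sources a spurious optimum can mix at a given $\sigma$.

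We answer this question for the following sources, which include those of [2]. Let $U$ be a symmetric lattice variable with finitely many values and unit variance. Let $\omega$ be the least positive number with $|\mathrm Ee^{i\omega U}|=1$. Let $\kappa_k$ be the cumulants of $U$, and let $n\ge4$ be the least order above two with $\kappa_n\neq0$; it is even. The sources are
$$S_j=\alpha U_j+\tau Z_j,\qquad \alpha=(1+\sigma^2)^{-1/2},\quad\tau=\sigma\alpha, \tag{1}$$
where the $U_j$ are copies of $U$, the $Z_j$ are standard normal, and all are independent. We assume $0<\sigma\le\sigma_0$, with $\sigma_0$ arbitrary but fixed. For large $m$, the existence of a negentropy maximum mixing $m$ sources will be shown to switch at $\lambda=o(1)$, where
$$\lambda(m,\sigma)=\omega^2\sigma^2m-\log\frac{2\omega^2\,n!\;m^{n-1}}{n(n-2)\kappa_n^2}. \tag{2}$$
For $U=\pm1$ one has $\omega=\pi$, $n=4$ and $\kappa_4=-2$, which gives the threshold in the abstract. Section II treats the mutual information and Section III the negentropy. The lemmas are proved in the Appendix.

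## II. The threshold for the mutual information

Asymptotic symbols refer to $m\to\infty$. They may depend on $U$, $\sigma_0$ and fixed orders of derivatives or moments, but they are uniform in $K$, $\sigma$ and $\mathbf w$. We write $f\lesssim g$ for $f=O(g)$, and call a quantity *negligible* if it is $O(m^{-k})$ for every $k$. The coordinate vectors are denoted by $\mathbf e_j$.

### A. Second order expansion for an output mixing many sources

Scaling the rows of $\mathbf W$ does not change $C$, so we take them to be unit vectors $\mathbf w_k^{\mathrm T}$. Then
$$C(\mathbf W)=\text{const}-\sum_kJ(\mathbf w_k)-\log|\det\mathbf W|, \tag{3}$$
and the task is to expand $J$. For a unit vector $\mathbf w$ put
$$P=\sum_jw_j^n,\qquad a=\max_j|w_j|,\qquad R=Pa^{n-2}\ge P^2,\qquad N=P^{-2/(n-2)}.$$
Call $\mathbf w$ *$m$-flat* if $m$ of its entries are $\pm m^{-1/2}$. We regard $N(\mathbf w)$ as the *effective number of sources* in the output. It equals $m$ for an $m$-flat vector, and by Hölder's inequality it is at most the number of nonzero entries.

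Let $p$ be the density of $Y=\mathbf w^{\mathrm T}\mathbf S$ and $\psi=-p'/p$ its score function. Put $\Delta(y)=\psi(y)-y$ and $D^2=\mathrm E\Delta(Y)^2$. Let $\Gamma(\mathbf w)$ be the gradient of $J$ on the sphere, and let $u_*=\max|U|$.

*Lemma 1:*

(a) For fixed $k\ge0$ and $r\ge1$, $|\Delta^{(k)}(y)|\lesssim[(1+|y|)/\tau^2]^{k+1}$ and $\|\Delta^{(k)}(Y)\|_r\lesssim\tau^{-k-1}$.

(b) $\mathrm E\Delta'(Y)=D^2$ and $P\lesssim D$.

(c) Fix $r\ge1$, and let $Y_u$ be $Y$ with $U_j$ replaced by the number $u$. Then
$$-\Gamma_j=\mathrm E[S_j\Delta(Y)]=w_jD^2+\sum_{k=n-1}^r\frac{\kappa_{k+1}\alpha^{k+1}w_j^k}{k!}\mathrm E\Delta^{(k)}(Y)+O\Big(|w_j|^{r+1}\sup_{|u|\le u_*}\mathrm E|\Delta^{(r+1)}(Y_u)|\Big).$$

For a large real number $m$ put
$$L=\log m,\quad\eta=L^{-2},\quad\beta=\frac1{4n},\quad T=(1-\eta)\omega\sqrt m,\quad\delta=e^{-\tau^2T^2},\quad c=\frac{\kappa_n^2\alpha^{2n}}{n!}.$$
Call $\mathbf w$ *$m$-spread* if
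$$m^{-n}\le P\le m^{-3/4}\qquad\text{and}\qquad\sum_{j:\ w_j^2\le(1+\eta)/m}w_j^2\ge m^{-\beta}.$$
Dots will denote derivatives at $\mathbf w$ along a great circle with unit velocity $\mathbf v$. Thus
$$\dot P=n\sum_jw_j^{n-1}v_j,\qquad\ddot P=n(n-1)\sum_jw_j^{n-2}v_j^2-nP. \tag{4}$$

*Lemma 2:* Let $\mathbf w$ be $m$-spread and $\omega^2\sigma^2m\ge L/4$.

(a) For $k\le2$ and $|y|\le L$, $|\Delta^{(k)}(y)|\lesssim L^{O(1)}P+T^{k+1}\sqrt\delta$. Also $D\lesssim L^{O(1)}P+T\sqrt\delta$.

(b) For every $\mathbf v$, $\ddot J=c(\dot P^2+P\ddot P)+o(R)+O(T^2\delta)$.

(c) If $|w_j|=a$, then along the great circle through $\mathbf w$ and $\mathbf e_j$,
$$\ddot J\ge(1-o(1))\,n(n-2)cR-(2+o(1))\,T^2\delta.$$

(d) If $\mathbf w$ is $m$-flat, $\mathbf v$ vanishes off its support, and $\omega^2\sigma^2m\le nL$, then
$$\ddot J\le(1+o(1))\,n(n-2)cR-(2-o(1))\,T^2\delta.$$

Two terms compete here. The cumulant term $cP^2/2$, familiar from [1], [6], pushes the output towards a single source. The term $T^2\delta$ comes from a faint oscillation that the lattice leaves in the output density, and it can hold the mixture in place. At a flat vector the ratio of the two curvatures is
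$$\Theta=\frac{2T^2\delta}{n(n-2)\,c\,m^{2-n}}.$$
As a function of $\sigma$, $\Theta$ is proportional to $(1-\tau^2)^{-n}e^{-\tau^2T^2}$, so it decreases on $(0,\sigma_0]$ for large $m$. If $\lambda(m,\sigma)$ equals a fixed number $\ell$, then $\alpha\to1$ and $\tau^2T^2=\omega^2\sigma^2m+o(1)$, so $\Theta\to e^{-\ell}$. Hence
$$\lambda\ge\ell\ \Rightarrow\ \Theta\le e^{-\ell}+o(1),\qquad\lambda\le\ell\ \Rightarrow\ \Theta\ge e^{-\ell}-o(1). \tag{5}$$
Differentiating (2) in $m$ also shows that, for large $m$,
$$\lambda(m,\sigma)\ge0\ \Rightarrow\ \lambda(m',\sigma)\ge\lambda(m,\sigma)\quad\text{for all }m'\ge m. \tag{6}$$

### B. Spurious minima below the threshold

*Lemma 3:* An $m$-flat vector is a stationary point of $J$. On the tangent vectors that vanish off its support, the Hessian is a multiple of the identity. The point is a strict local maximum in each of these cases:

(i) $m=1$;

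(ii) $m\ge2$ is fixed and $\sigma$ is small enough;

(iii) $\varepsilon>0$ is fixed, $m$ is large enough and $\lambda(m,\sigma)\le-\varepsilon$.

Cases (i) and (ii) are essentially in [2], [3] and are included for completeness. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows.

*Theorem 1:* For the sources (1) and each $\varepsilon>0$, there is $m_0$ with the following property. Let $\mathbf H$ be a Hadamard matrix of order $m\ge m_0$. Let $\mathbf W$ be block diagonal, with one or more blocks $\mathbf H/\sqrt m$ and possibly an identity block.

(i) If $\lambda(m,\sigma)\le-\varepsilon$, then $\mathbf W$ is a local minimum of $C$, strict up to scaling of the rows.

(ii) If $\lambda(m,\sigma)\ge\varepsilon$, then $\mathbf W$ is not a local minimum, even among orthogonal matrices.

*Proof:* In case (i), each row is a strict local maximum of $J$ by Lemma 3. By Hadamard's inequality, $-\log|\det|$ is nonnegative on matrices with unit rows, and it vanishes at $\mathbf W$. The claim follows from (3).

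In case (ii), Lemma 2(c) and (5) show that the multiple of the identity in Lemma 3 is positive. Rotating two rows of one Hadamard block in their common plane therefore increases both negentropies. The matrix stays orthogonal, so $C$ decreases. ∎

With case (ii) of Lemma 3 and $K=m=2$, the first argument recovers the result of [2].

### C. Arbitrary local minima above the threshold

Theorem 1 leaves open whether other matrices can keep mixing many sources in every output at larger $\sigma$. The next result excludes this, at the cost of an additive constant in $\lambda$.

*Theorem 2:* For the sources (1) there are constants $\Lambda$ and $m_0$ such that the following holds whenever $m\ge m_0$ and $\lambda(m,\sigma)\ge\Lambda$. For every $K$, each local minimum of $C$ has a row with $N(\mathbf w_k)<m$. This holds both over the invertible matrices and over the orthogonal matrices.

The last step of the proof uses a rank-two rotation built on a largest entry. Jin [8] used a maximum-entry pivot of this kind for the $\ell_4$ norm on the orthogonal group.

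*Proof:* Otherwise there is a sequence of local minima with $m\to\infty$, $\lambda(m,\sigma)\to\infty$, and $N(\mathbf w_k)\ge m$ for all $k$.

*1) Estimates for one row.* Let $\mathbf w$ be any unit vector with $N\ge m_1=m(1-1/\log m)$. By (2), $\lambda(m_1,\sigma)\ge(1-1/\log m)\lambda(m,\sigma)-O(1)$, so $\lambda(N,\sigma)\to\infty$ uniformly by (6).

We apply Lemma 2 with $N$ in place of $m$. Since $P=N^{1-n/2}$, the entries with $w_j^2>(1+\eta)/N$ have squares summing to at most $1/(1+\eta)$. Thus $\mathbf w$ is $N$-spread. By (5), $T^2\delta=o(P^2)$, and so $T^3\sqrt\delta=o(T^2P)=o(1)$. Lemma 2(b) becomes
$$\ddot J=c(\dot P^2+P\ddot P)+o(R). \tag{7}$$
Lemma 2(a) gives $D=o(1)$ and $\Delta''=o(1)$ on $|y|\le\log N$. Outside this interval, use the pointwise bound of Lemma 1(a) and the sub-Gaussian tails of $Y_u$. It follows that $\mathrm E|\Delta''(Y_u)|=o(1)$, and Lemma 1(c) with $r=1$ yields
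$$\Gamma_j=-D^2w_j+o(w_j^2). \tag{8}$$

Now let $N(\mathbf w)\ge m$, so that $a\le m^{-1/4}$. Move along the great circle through $\mathbf e_j$ and $\mathbf w$, shrinking the $j$th entry to zero. No entry grows by more than a factor $(1-a^2)^{-1/2}$. Hence $N\ge m_1$ and $R\le2R(\mathbf w)$ along this arc. At its end, $J-cP^2/2$ has zero derivative, being even in $w_j$. Integrating (7) gives
$$\Gamma_j=w_j\big[ncP(w_j^{n-2}-P)+o(R)\big]. \tag{9}$$

*2) Near orthogonality.* Let $\mathbf G$ be the matrix with rows $\Gamma(\mathbf w_k)^{\mathrm T}$. We claim that
$$\mathbf{GW}^{\mathrm T}\text{ is symmetric},\qquad\|\mathbf W^{\mathrm T}\mathbf W-\mathbf I\|=o(1) \tag{10}$$
in operator norm. Over the orthogonal matrices, the first assertion is the stationarity condition and the second is trivial.

Over the invertible matrices, stationarity reads $\mathbf W-\mathbf G=\mathbf W^{-\mathrm T}$. This gives the symmetry, and also $\mathbf W^{\mathrm T}\mathbf W-\mathbf I=\mathbf W^{\mathrm T}\mathbf G$. By (8), $\mathbf G=-\mathrm{diag}(D(\mathbf w_k)^2)\mathbf W+\mathbf F$, where $\mathbf F$ has absolute row sums $o(1)$ and absolute column sums $o(\|\mathbf W\|^2)$. Schur's test gives $\|\mathbf G\|=o(\|\mathbf W\|)$. Thus $\|\mathbf W^{\mathrm T}\mathbf W-\mathbf I\|=o(\|\mathbf W\|^2)$, which implies (10).

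*3) A descent direction.* Write $P_k=P(\mathbf w_k)$. Choose $i$ maximizing $R(\mathbf w_i)$, call this maximum $R_*$, and choose $j$ with $|W_{ij}|=a(\mathbf w_i)$. Put $\mathcal E=\mathbf w_i\mathbf e_j^{\mathrm T}-\mathbf e_j\mathbf w_i^{\mathrm T}$. The curve $\mathbf We^{\theta\mathcal E}$ preserves the row norms, the determinant and orthogonality. At $\theta=0$ its $k$th row has velocity $\mathbf v_k=(\mathbf w_k^{\mathrm T}\mathbf w_i)\mathbf e_j-W_{kj}\mathbf w_i$, and
$$-\frac{d^2C}{d\theta^2}=\sum_k\mathrm{Hess}\,J(\mathbf w_k)(\mathbf v_k,\mathbf v_k)+\mathrm{tr}(\mathbf G^{\mathrm T}\mathbf W\mathcal E^2). \tag{11}$$

By (10), $\sum_kW_{kj}^2=1+o(1)$ and $\sum_{k\ne i}(\mathbf w_k^{\mathrm T}\mathbf w_i)^2=o(1)$. Use (4), (7) and $P_k^2\le R_*$. Up to $o(R_*)$, the term $k=i$ in (11) is at least $n(n-2)cR_*$, and the other Hessian terms sum to at least $-nc\sum_kP_k^2W_{kj}^2$.

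For the trace, note that
$$\mathcal E^2=W_{ij}(\mathbf w_i\mathbf e_j^{\mathrm T}+\mathbf e_j\mathbf w_i^{\mathrm T})-\mathbf w_i\mathbf w_i^{\mathrm T}-\mathbf e_j\mathbf e_j^{\mathrm T}.$$
The symmetry in (10) gives $\mathbf{Gw}_i=\mathbf W\Gamma(\mathbf w_i)$. By (9), both $\|\mathbf{Gw}_i\|$ and $\|\mathbf{Ge}_j\|$ are then $O(R_*)$. As $W_{ij}=o(1)$, the first part of $\mathcal E^2$ contributes $o(R_*)$. As $\Gamma(\mathbf w_i)\perp\mathbf w_i$, the second contributes $-\Gamma(\mathbf w_i)^{\mathrm T}(\mathbf W^{\mathrm T}\mathbf W-\mathbf I)\mathbf w_i=o(R_*)$. By (9), the third contributes
$$-\sum_kG_{kj}W_{kj}\ge-ncR_*+nc\sum_kP_k^2W_{kj}^2-o(R_*).$$
So (11) is at least $n(n-3)cR_*-o(R_*)>0$, contradicting local minimality. ∎

## III. The threshold for the negentropy

For the negentropy the additive constant disappears, and the effective number of sources can be replaced by the actual number. The reason is that stationarity alone forces a vector with many nonzero entries to be spread.

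*Lemma 4:* Let $m$ be large and $\lambda(m,\sigma)\ge0$. Every stationary point of $J$ with exactly $m$ nonzero entries is $m$-spread.

*Theorem 3:* For the sources (1) and each $\varepsilon>0$, there is $m_0$ such that, for all $K\ge m\ge m_0$:

(i) if $\lambda(m,\sigma)\le-\varepsilon$, all the $2^m\binom Km$ $m$-flat vectors are strict local maxima of $J$;

(ii) if $\lambda(m,\sigma)\ge\varepsilon$, no local maximum of $J$ has $m$ or more nonzero entries.

*Proof:* Part (i) is contained in Lemma 3. For (ii), by (6) it suffices to exclude a local maximum with exactly $m$ nonzero entries. Such a point is $m$-spread by Lemma 4, and it has $R\ge P^2\ge m^{2-n}$. Lemma 2(c) and (5) give a direction in which
$$\ddot J\ge n(n-2)cR\,[1-e^{-\varepsilon}-o(1)]>0.\qquad∎$$

The theorems can also be read at a fixed mode width. Let $m_J(\sigma)$ be the supremum of the number of nonzero entries of a local maximum of $J$. Let $m_C(\sigma)$ be the supremum of $\min_kN(\mathbf w_k)$ over the local minima of $C$. Both suprema run over all $K$.

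*Corollary 1:* For the sources (1), $m_J(\sigma)$ and $m_C(\sigma)$ are finite for every $\sigma>0$. As $\sigma\to0$,
$$m_J(\sigma)\sim m_C(\sigma)\sim\frac{2(n-1)\log(1/\sigma)}{\omega^2\sigma^2}.$$
For the bimodal sources of [2] the right-hand side is $6\log(1/\sigma)/(\pi^2\sigma^2)$.

*Proof:* Finiteness follows from Theorems 2 and 3, since $\lambda(m,\sigma)\to\infty$ with $m$. If $m$ is asymptotic to $\gamma>0$ times the displayed quantity, then $\lambda\to+\infty$ for $\gamma>1$ and $\lambda\to-\infty$ for $\gamma<1$. This gives both upper bounds and the lower bound for $m_J$. The lower bound for $m_C$ follows from Theorem 1. Indeed, a Hadamard matrix of order $q+1$ exists for each prime $q\equiv3\pmod4$ [9], and consecutive such primes have ratio tending to one. ∎

## IV. Conclusion

For identically distributed symmetric lattice sources with Gaussian modes, we have found the mode width at which spurious optima mixing many sources disappear. At the threshold this width exceeds the lattice spacing of a flat output by a factor of order $\sqrt{\log m}$. Spurious optima thus persist well beyond the regime of separated output modes used in [2], [3].

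The thresholds are asymptotic, and $m_0$ has not been computed. For the mutual information, the best constant $\Lambda$ in Theorem 2 remains open. Skewed and non-lattice sources are not covered.

## Appendix: Proofs of Lemmas

All output densities are finite Gaussian mixtures, which justifies differentiating under the integral sign. We use the identity $\mathrm Ef'(Y)=\mathrm E[f(Y)\psi(Y)]$ freely. By Hoeffding's inequality, $Y$ and $Y_u$ are sub-Gaussian, uniformly in $\mathbf w$, so $|Y|>L$ has negligible probability. We write $\mathrm{He}_k$ for the monic Hermite polynomials and $\phi$ for the standard normal density.

### Proof of Lemma 1

(a) Write $Y=\bar Y+\tau Z$, with $\bar Y=\alpha\sum_jw_jU_j$ and $Z$ standard normal. Then
$$p^{(k)}(y)/p(y)=(-\tau)^{-k}\,\mathrm E[\mathrm{He}_k(Z)\mid Y=y].$$
Moreover, $\psi^{(k)}$ is a linear combination of products of such ratios, with orders summing to $k+1$. Jensen's and Hölder's inequalities give the moment bound. Conditioning on $Y=y$ reweights the law of $\bar Y$ by a decreasing function of $|y-\bar Y|$. Therefore $\mathrm E[|Z|^k\mid Y=y]\le\tau^{-k}\mathrm E|y-\bar Y|^k$, which gives the pointwise bound.

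(b) Since $\mathrm E[Y\Delta]=0$, we have $\mathrm E\Delta'=\mathrm E[\Delta\psi]=D^2$. Also $\mathrm E[\mathrm{He}_{n-1}(Y)\Delta]=-\mathrm E\,\mathrm{He}_n(Y)=-\kappa_n\alpha^nP$. The Cauchy–Schwarz inequality gives $P\lesssim D$.

(c) The derivative of $H(Y)$ in a tangent direction $\mathbf v$ is $\mathrm E[\psi\,\mathbf v^{\mathrm T}\mathbf S]=\mathrm E[\Delta\,\mathbf v^{\mathrm T}\mathbf S]$, and $\mathrm E[\Delta\mathbf S]$ is tangent. This identifies $\Gamma$.

The rest is the classical cumulant expansion (see [10]). By the relation between moments and cumulants,
$$\mathrm E[Uf(U)]-\sum_{k=1}^r\frac{\kappa_{k+1}}{k!}\mathrm Ef^{(k)}(U)$$
vanishes for polynomials of degree at most $r$. By Taylor's formula it is therefore $O(\sup_{|u|\le u_*}|f^{(r+1)}(u)|)$. Apply this to $f(u)=\mathrm E\Delta(Y_u)$, and use $\mathrm E[Z_j\Delta]=\tau w_jD^2$ and $\alpha^2+\tau^2=1$. ∎

### Proof of Lemma 2

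For large $m$ the hypotheses give
$$a\le m^{-3\beta},\quad TP\lesssim m^{-1/4},\quad\tau\ge m^{-1/2},\quad\delta\le m^{-1/5},\quad R\ge m^{-2n}.$$
In particular, negligible terms are $o(R)$.

Put $f_0=p-\phi$, $f_1=\dot p$, $f_2=\ddot p$, and $M_k(z)=\int e^{zy}f_k(y)\,dy$. Throughout, $z=x+it$ with $|x|\le2L$. Let $g(z)=\mathrm Ee^{zU}$, and let $g_j,g_j',g_j''$ be the values of $g,g',g''$ at $\alpha w_jz$. Then $M(z)=\mathrm Ee^{zY}=e^{\tau^2z^2/2}\prod_jg_j$, and
$$M_0=M-e^{z^2/2},\qquad M_1=\alpha z\,b_1(\mathbf v),\qquad M_2=\alpha^2z^2b_2(\mathbf v,\mathbf v)-\alpha z\,b_1(\mathbf w),$$
where
$$b_1(\mathbf v)=e^{\tau^2z^2/2}\sum_jv_jg_j'\prod_{l\ne j}g_l,$$
$$b_2(\mathbf v,\tilde{\mathbf v})=e^{\tau^2z^2/2}\Big[\sum_jv_j\tilde v_jg_j''\prod_{l\ne j}g_l+\sum_{j\ne k}v_j\tilde v_kg_j'g_k'\prod_{l\ne j,k}g_l\Big].$$

*1) Low frequencies.* Let $P^{[0]},P^{[1]},P^{[2]}$ stand for $P,\dot P,\ddot P$. Put $s_0=P$, $s_1=\sqrt R$ and $s_2=a^{n-2}$. By (4), $|P^{[k]}|\lesssim s_k$. For $|t|\le L^2$ we have $Me^{-z^2/2}=\exp\sum_j\Phi(\alpha w_jz)$, where
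$$\Phi(z)=\log g(z)-z^2/2=\kappa_nz^n/n!+O(z^{n+2})$$
is analytic near zero. Differentiate along the circle, using $P\le a^2$ and $\sum_j|v_j||w_j|^{n+1}\le a^2\sqrt R$. This gives
$$M_k(z)=e^{z^2/2}\Big[\frac{\kappa_n\alpha^n}{n!}P^{[k]}z^n+O(a^2L^{O(1)}s_k)\Big],\qquad|t|\le L^2. \tag{12}$$
In particular, $M(x)=(1+o(1))e^{x^2/2}$.

*2) Bounds at all frequencies.* With $U'$ an independent copy of $U$, put
$$q(u)=\mathrm E[1-\cos u(U-U')],\qquad Q(t)=\sum_jq(\alpha w_jt).$$
The function $q$ has period $\omega$, vanishes only on $\omega\mathbb Z$, and satisfies
$$\mathrm{dist}(u,\omega\mathbb Z)^2\lesssim q(u)\le\min(1,u^2),\qquad q''\ge2-4u_*^2q.$$
For real $\xi$ and $u$,
$$|g(\xi+iu)|^2=g(\xi)^2-\mathrm E\big[e^{\xi(U+U')}(1-\cos u(U-U'))\big]\le g(\xi)^2\exp\{-e^{-4u_*|\xi|}q(u)\}.$$
Since $aL\to0$, multiplying over $j$ gives
$$|M(z)|\le(1+o(1))\exp\{[x^2-\tau^2t^2-(1-o(1))Q(t)]/2\}. \tag{13}$$
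The same bound holds if one or two factors $g_j$ are omitted from $M$ and the corresponding terms from $Q$. This changes $Q$ by at most $2$.

The variable $e^{i\omega U}$ is constant, so $g'$ and $g''-g$ vanish on $i\omega\mathbb Z$. Both are Lipschitz on $|\mathrm{Re}\,z|\le1$. Hence
$$|g_j'|^2+|g_j''-g_j|^2\lesssim w_j^2x^2+q(\alpha w_jt),\qquad|g_j|,\ |g_j''|\le1+o(1). \tag{14}$$
Put $G(z)=\exp(x^2/2-\tau^2t^2/2-Q(t)/4)$. From (13), (14), the Cauchy–Schwarz inequality and $\tau^2t^2+Q\le t^2$, we obtain, for unit vectors $\mathbf v,\tilde{\mathbf v}$,
$$|M|+|M_0|\lesssim G,\qquad|b_1(\mathbf v)|+|b_2(\mathbf v,\tilde{\mathbf v})|\lesssim(1+x^2)G. \tag{15}$$

*3) Integration over high frequencies.* We first show that
$$Q(t)\gtrsim L^4\qquad\text{for }L^2\le|t|\le T. \tag{16}$$
For $|t|\le m^\beta$ all the $\alpha w_jt$ are small, so $Q\gtrsim t^2$. For $m^\beta\le|t|\le T$, consider the entries with $w_j^2\le(1+\eta)/m$. They satisfy $|\alpha w_jt|\le(1-\eta/2)\omega$, so $\mathrm{dist}(\alpha w_jt,\omega\mathbb Z)\ge\eta|\alpha w_jt|/2$. As $\mathbf w$ is spread, $Q\gtrsim\eta^2m^{-\beta}t^2\ge\eta^2m^\beta$. This proves (16).

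Next we use a device that goes back to Halász [11]. Since $q(u)=2\mathrm E\sin^2(u(U-U')/2)$, Minkowski's inequality shows that $\sqrt Q$ is subadditive.

Let $I$ be a closed interval of length $T$. If $t,t'\in I$ both have $Q\le L^2$, then $Q(t-t')\le4L^2$, so $|t-t'|<L^2$ by (16). Let $I'$ be the convex hull of these points, if there are any. On $I'$ we have $\sqrt Q\le L+L^2$, and therefore
$$Q''\ge2\alpha^2-O(a^2Q)=(2-o(1))\alpha^2.$$
Thus $Q(t)\ge(1-o(1))\alpha^2(t-t_*)^2$ on $I'$, where $t_*$ minimizes $Q$ there. The set $I\setminus I'$ contributes negligibly to the next integral, so for fixed $\gamma>0$,
$$\int_Ie^{-\gamma Q}dt\le(1+o(1))\alpha^{-1}\sqrt{\pi/\gamma}.$$

Fix $k\ge0$ and $\gamma'>0$. The function $t^ke^{-\gamma'\tau^2t^2}$ decreases for $t\ge T$, because $\tau T\to\infty$. Sum over the intervals $\pm[lT,(l+1)T]$, $l\ge1$, of which the first pair dominates. Together with (16), this gives
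$$\int_{|t|\ge L^2}|t|^ke^{-\gamma'\tau^2t^2-\gamma Q}dt\le(2+o(1))\frac{\sqrt{\pi/\gamma}}{\alpha}T^k\delta^{\gamma'}+\text{negligible}. \tag{17}$$
The same proof applies with one term omitted from $Q$.

*4) Pointwise bounds.* Put $h_k=f_k/\phi$. Fourier inversion gives, for each $x$,
$$h_k(y)=(2\pi)^{-1/2}\int M_k(z)e^{-z^2/2}e^{(y-z)^2/2}dt.$$
Differentiate in $y$, then set $x=y$. From (12), (15) and (17), for $|y|\le L$,
$$|h_0^{(l)}|\lesssim L^{O(1)}P+T^l\sqrt\delta\quad(l\le3),\qquad|h_k|\lesssim L^{O(1)}(s_k+T^k\sqrt\delta). \tag{18}$$
Since $\Delta=-[\log(1+h_0)]'$, this proves the pointwise bounds in (a). By Lemma 1(a), the event $|Y|>L$ contributes negligibly to $D^2$, which completes (a). Inversion also gives, for all $y$ and all $|x|\le2L$,
$$|f_k(y)|\le m^{O(1)}e^{x^2/2-xy}. \tag{19}$$

*5) The second derivative.* As $J=\int p\log(p/\phi)$,
$$\ddot J=\int f_2\log(p/\phi)+\int f_1^2/p.$$
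The range $|y|>L$ is negligible in both integrals. For the first, use (19) and $|\log(p/\phi)|\lesssim m(1+y^2)$, which follows by integrating $\Delta$ from zero. For the second, note that $f_1/p=\tau^{-1}\mathrm E[\alpha Z\sum_jv_jU_j\mid Y]$ has fourth moment $O(m^2)$.

On $|y|\le L$, replace $\log(1+h_0)$ by $h_0$ and $1/p$ by $1/\phi$. By (18), the error is at most
$$L^{O(1)}\big[(s_2+T^2\sqrt\delta)(P^2+\delta)+(R+T^2\delta)(P+\sqrt\delta)\big]=o(R+T^2\delta).$$
Here we used $T^2\sqrt\delta P^2\le TP(T^2\delta+P^2)$.

We now apply a truncated form of Bargmann's isometry [12]. Put
$$\rho(y)=2\int_{-L}^Le^{2xy-2x^2}dx=\frac{\Pr(|Z+y|\le2L)}{\phi(y)}.$$
On $|y|\le L$, $\rho\phi$ differs negligibly from $1$. By (19), $|f_kf_l|\rho$ is at most $m^{O(1)}e^{-y^2/2}$ for $L\le|y|\le2L$. It is at most $m^{O(1)}e^{-L|y|}$ for $|y|\ge2L$, where $\rho\le4Le^{2L|y|-2L^2}$. So $\ddot J=\int(f_2f_0+f_1^2)\rho+o(R+T^2\delta)$. Plancherel's formula, applied for each $x$, gives
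$$\ddot J=\frac1\pi\int_{-L}^L\!\int\big(M_2\overline{M_0}+|M_1|^2\big)e^{-2x^2}dt\,dx+o(R+T^2\delta).$$
On $|t|\le L^2$, insert (12) and use $\pi^{-1}\iint|z|^{2n}e^{-|z|^2}dt\,dx=n!$. With $\Xi$ denoting the contribution of $|t|>L^2$, we get
$$\ddot J=c(\dot P^2+P\ddot P)+\Xi+o(R+T^2\delta). \tag{20}$$
In the estimates of $\Xi$ below we omit negligible terms. In particular, $M_0$ may be replaced by $M$. By (15) and (17), $\Xi=O(T^2\delta)$, which proves (b).

*6) Proof of (c).* Here $\mathbf v=(\mathbf e_j-w_j\mathbf w)/\sqrt{1-a^2}$, so (4) gives $P\ddot P\ge(n(n-2)-o(1))R$. Since $\|\mathbf v-\mathbf e_j\|\lesssim a$, (15) gives, for $|t|>L^2$,
$$M_2=\alpha^2z^2b_2(\mathbf e_j,\mathbf e_j)+o(1)(1+x^2)t^2G.$$
The last term contributes $o(T^2\delta)$ to $\Xi$. Let $Q_j$ be $Q$ without its $j$th term. By (13) and (14),
$$|z^2b_2(\mathbf e_j,\mathbf e_j)M|\,e^{-2x^2}\le(1+o(1))\,t^2e^{-x^2-\tau^2t^2-(1-o(1))Q_j}.$$
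Apply (17) with $\gamma$ arbitrarily close to $1$, and drop the nonnegative term $|M_1|^2$. This gives $\Xi\ge-(2\alpha+o(1))T^2\delta$, and (c) follows from (20).

*7) Proof of (d).* By symmetry we may take the nonzero entries positive. Then $\sum_jv_j=0$, $M_1=0$, $\dot P=0$ and $P\ddot P=n(n-2)R$. Also $\alpha\to1$. For $j$ in the support,
$$b_2(\mathbf v,\mathbf v)=e^{\tau^2z^2/2}\big(g_j''g_j^{m-1}-(g_j')^2g_j^{m-2}\big),$$
and the first bound in (14) is $O((x^2+Q)/m)$. Hence $M_2=-t^2M+o(1)(1+x^2)t^2G$ for $|t|>L^2$, so
$$\Xi=-\frac1\pi\int_{-L}^L\!\int_{|t|>L^2}t^2|M|^2e^{-2x^2}dt\,dx+o(T^2\delta).$$
Put $t_1=\omega\sqrt m/\alpha$, a period of each $|g_j|$ as a function of $t$. The assumption on $\sigma$ gives $\tau^2t_1\to0$ and $\tau^2(t_1^2-T^2)\to0$. Thus, uniformly for bounded $x$ and $u$,
$$|M(x+i(u\pm t_1))|^2=(1+o(1))\,\delta\,e^{x^2-u^2}.$$
Integrating over arbitrarily large bounded sets of $(x,u)$ gives $\Xi\le-(2-o(1))T^2\delta$. Now (20) proves (d). ∎

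### Proof of Lemma 3

The function $J$ is invariant under permutations and sign changes of the coordinates, so we take the nonzero entries positive. By these symmetries the gradient is parallel to $\mathbf w$, and hence is zero. They also show that the Hessian has no mixed terms involving a coordinate off the support. On the tangent space $\mathcal V$ within the support, permutation invariance makes it scalar.

If $w_j=0$, Lemma 1(b), (c) give $\ddot J=-D^2<0$ in the direction $\mathbf e_j$. This proves (i).

For a unit vector $\mathbf v\in\mathcal V$, exchangeability gives $\mathrm E[\mathbf v^{\mathrm T}\mathbf S\mid Y]=0$, so $\dot p=0$. As in [2], it follows that
$$-\ddot J=-\int\ddot p\log p=\mathrm E[(\mathbf v^{\mathrm T}\mathbf S)^2\psi'(Y)]-1. \tag{21}$$

(ii) We have $\tau^2\psi'(Y)=1-\mathrm{var}(Z\mid Y)$. As $\sigma\to0$, rounding $Y$ to the nearest value of $\bar Y$ recovers $Z$ with probability tending to one. The resulting estimate of $Z$ has modulus at most $|Z|$. So $\mathrm{var}(Z\mid Y)\to0$ in mean, while all its moments stay bounded. By (21), $-\tau^2\ddot J\to1$.

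(iii) If $\omega^2\sigma^2m\ge L/4$, then $\ddot J<0$ by Lemma 2(d) and (5). Otherwise, average (21) over an orthonormal basis of $\mathcal V$:
$$-\ddot J=\mathrm E\Big[\frac{\sum_{j:\,w_j\ne0}S_j^2-Y^2}{m-1}\,\psi'(Y)\Big]-1=\mathrm E\psi^2-1+O(m^{-1/2}\tau^{-2}).$$
The last step uses Lemma 1(a) and the fact that the fraction is $1+O(m^{-1/2})$ in root mean square.

Integration by parts gives $\mathrm E\psi^2\ge t^2|\mathrm Ee^{itY}|^2$. Take $t=l\omega\sqrt m/\alpha$, where $l$ is the least positive integer with $u=l^2\omega^2\sigma^2m\ge1$. Then $u\le\max(4,L/4)$, so $\tau^2\mathrm E\psi^2\ge ue^{-u}\ge m^{-1/4}$ for large $m$. Since $\tau^2\lesssim L/m$, again $\ddot J<0$. ∎

### Proof of Lemma 4

We have $\tau\ge m^{-1/2}$ and $D\gtrsim P\ge m^{1-n/2}$.

*1) Derivatives of the score.* Put $\Omega=m^{1/2+\beta/8}$, $r=8n/\beta$ and $d_k=\Omega^{-k}\|\Delta^{(k)}(Y)\|_2$. By Lemma 1(a), $d_r\lesssim m^{1/2-n}$, so $d_r\le d_0=D$ for large $m$. The same lemma and Markov's inequality show that $|\psi(Y)|>\Omega/L$ has negligible probability. The identity
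$$\mathrm E(\Delta^{(k)})^2=\mathrm E\big[\Delta^{(k-1)}(\psi\Delta^{(k)}-\Delta^{(k+1)})\big]$$
then gives $d_k^2\le d_{k-1}(d_{k+1}+o(d_*))$ for $0<k<r$, where $d_*=\max_{k\le r}d_k$. Hence $2d_k\le d_{k-1}+d_{k+1}+o(d_*)$. As $r$ is fixed, this approximate convexity implies $d_*\le\max(d_0,d_r)+o(d_*)$. Thus $d_*\le2D$.

Iterating $\mathrm E[f'\,\mathrm{He}_l]=\mathrm E[f\,\mathrm{He}_{l+1}]+\mathrm E[f\,\mathrm{He}_l\,\Delta]$ gives
$$\mathrm E\Delta^{(k)}=\mathrm E[\Delta\,\mathrm{He}_k]+\sum_{l=0}^{k-1}\mathrm E[\Delta^{(k-1-l)}\,\mathrm{He}_l\,\Delta].$$
Outside an event of negligible probability, $|\mathrm{He}_l(Y)|\lesssim L^l\le\Omega^l$. Therefore
$$|\mathrm E\Delta^{(k)}(Y)|\lesssim D+\Omega^{k-1}D^2,\qquad1\le k\le r. \tag{22}$$

*2) No entry is very small.* Suppose that $0<|w_j|\le m^{-1/2-\beta/4}$. For $|\xi|\le1$ and $|u|\le u_*$,
$$\phi(y-\xi u)\le e^{u_*^2/2}\,[\phi(y-\xi u_*)+\phi(y+\xi u_*)].$$
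Take $\xi=\alpha w_j/\tau$. Since $U$ has atoms at $\pm u_*$, the density of $Y_u$ is $O(p)$. So $\mathrm E|\Delta^{(r+1)}(Y_u)|\lesssim\tau^{-r-2}$. Now use $\Gamma_j=0$ and (22) in Lemma 1(c), and divide by $w_j$:
$$D^2\lesssim\sum_{k=n-1}^r|w_j|^{k-1}(D+\Omega^{k-1}D^2)+m^{1-2n}.$$
The right side is $o(D^2)$, because $|w_j|^{n-2}=o(D)$ and $|w_j|\Omega\to0$. This is a contradiction, so every nonzero entry exceeds $m^{-1/2-\beta/4}$ in modulus.

The set $\mathcal I=\{j:0<w_j^2\le(1+\eta)/m\}$ has at least $m-m/(1+\eta)\ge\eta m/2$ elements. Consequently
$$\nu=\sum_{j\in\mathcal I}w_j^2\ge\eta m^{-\beta/2}/2\ge m^{-\beta}.$$

*3) $P$ is small.* Let $\tilde{\mathbf w}$ be the restriction of $\mathbf w/\sqrt\nu$ to $\mathcal I$. Put $\tilde m=\nu m\ge m^{15/16}$, and define $\tilde\sigma$ by $\omega^2\tilde\sigma^2\tilde m=11L/4$, so that $\tilde\sigma\to0$. All entries satisfy $\tilde w_j^2\le(1+\eta)/\tilde m$, and $m^{1-n/2}\le P(\tilde{\mathbf w})\le2/\tilde m$. Hence $\tilde{\mathbf w}$ is $\tilde m$-spread.

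Let $\tilde Y,\tilde\Delta,\tilde D,\tilde\delta$ correspond to $\tilde{\mathbf w}$, $\tilde\sigma$ and $\tilde m$. Then $\tilde\delta\sim m^{-11/4}$, and Lemma 2(a) gives $\tilde D\lesssim m^{-7/8}$.

Since $\lambda\ge0$ and $n\ge4$, we have $\nu\tilde\sigma^2\le\sigma^2$. We may thus split the Gaussian part of $Y$ and write $Y=s\tilde Y+Y'$, with $Y'$ independent of $\tilde Y$. Here
$$s\tilde Y=V+\alpha\sqrt\nu\,\tilde\sigma\tilde Z,\qquad V=\alpha\sum_{j\in\mathcal I}w_jU_j,\qquad s^2=\alpha^2\nu(1+\tilde\sigma^2)\le1,$$
and $\tilde Z$ is standard normal. Integration by parts in $\tilde Y$ gives $\mathrm E[s\tilde Y\Delta(Y)]=s^2D^2-s\,\mathrm E[\tilde\Delta(\tilde Y)\Delta(Y)]$. Subtracting the contribution $\alpha^2\nu\tilde\sigma^2D^2$ of $\tilde Z$ leaves
$$\mathrm E[V\Delta(Y)]=\alpha^2\nu D^2-s\,\mathrm E[\tilde\Delta(\tilde Y)\Delta(Y)].$$
On the other hand, stationarity gives
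$$0=\sum_{j\in\mathcal I}w_j\mathrm E[S_j\Delta(Y)]=\mathrm E[V\Delta(Y)]+\tau^2\nu D^2.$$
It follows that $\nu D^2=s\,\mathrm E[\tilde\Delta(\tilde Y)\Delta(Y)]\le\tilde DD$. Thus $P\lesssim D\le\tilde D/\nu\lesssim m^{-13/16}$, and $\mathbf w$ is $m$-spread for large $m$. ∎
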